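# How Inconsistent Are Reweighted Univariate Losses for Multi-Label Ranking? Exact Bias and Optimal Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Li, Xu and Zhu showed that balancing the relevant and irrelevant labels of each example gives a univariate loss with a good generalization bound for multi-label ranking, and that this loss is inconsistent. We ask how much ranking risk the inconsistency costs, and whether another reweighting costs less. The ranking regret of the balanced loss's Bayes predictor is always below $3-2\sqrt2\approx0.172$. If at most a fraction $\delta$ of the $c$ labels is relevant, it is at most $(\sqrt{1+\delta}-1)/(\sqrt{1+\delta}+1)\le\delta/4$. Both constants are exact as $c\to\infty$. We then optimize over all reweightings. If the total penalties on relevant and irrelevant labels may differ by a factor $\kappa c$, where $0<\kappa\le 1$, the least worst-case regret tends to $(\sqrt2-\sqrt{1+\kappa})/(\sqrt2+\sqrt{1+\kappa})$, and an explicit loss attains it. If the factor is $o(c)$, no reweighting asymptotically improves on the balanced loss. Finally, we give a regret bound for the balanced loss that holds for every predictor and whose constants do not grow with $c$.

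## 1 Introduction

Multi-Label Ranking (MLR) asks for a score function that places the relevant labels of an instance above the irrelevant ones. Its usual measure, the (partial) ranking loss, is minimized through convex surrogates. Univariate surrogates are attractive because their cost is linear in the number of labels $c$.

Wu et al. [1] studied the univariate losses that put one penalty on the relevant labels of an example and another on the irrelevant labels. Two members of this family stand out. The loss $L_{u_2}$ of Dembczyński et al. [2] is consistent, but its generalization bound grows like $c$. The balanced loss $L_{u_3}$ has a bound that grows like $\sqrt c$ and does better in their experiments, but it is inconsistent.

Inconsistency only says that some distribution leaves a positive regret in the limit. That regret could be $10^{-6}$ or nearly $1$, so the comparison between the two losses is incomplete. We call the worst-case limiting regret the *bias* and ask:

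> What is the bias of the balanced loss, and how far must the penalties be unbalanced to reduce it?

We measure unbalance by the *skew*, the largest ratio between the two total penalties of an example. It is $1$ for $L_{u_3}$ and $c-1$ for $L_{u_2}$. Table 1 gives the answers.

**Table 1.** Main results. All bias values except that of $L_{u_2}$ are proved here.

| Surrogate loss | Skew | Bias as $c\to\infty$ |
|---|---|---|
| $L_{u_1}$ | $c-1$ | $1$ |
| $L_{u_2}$ | $c-1$ | $0$ [2] |
| $L_{u_3}$ | $1$ | $3-2\sqrt2$ |
| $L_{u_3}$, at most $\delta c$ relevant labels | $1$ | $\frac{\sqrt{1+\delta}-1}{\sqrt{1+\delta}+1}$ |
| $L_{u_4}$ | $c-1$ | at least $1/4$ |
| best reweighting | $o(c)$ | $3-2\sqrt2$ |
| best reweighting | at most $\kappa(c-1)$ | $\frac{\sqrt2-\sqrt{1+\kappa}}{\sqrt2+\sqrt{1+\kappa}}$ |

One might hope that a moderate skew, such as $\sqrt c$, removes most of the bias. Asymptotically it removes none. The obvious compromise is even harmful: mixing a fraction $\varepsilon$ of the consistent loss into $L_{u_3}$ gives a limiting bias of at least $(1-\varepsilon)/(1+\varepsilon)$.

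Our upper bounds rest on two arguments. The first replaces each label by several copies of a label ranked nearer to an end of the list, and bounds the number of copies. The second is an isoperimetric inequality for the closed curve that two label vectors trace along a ranking.

Section 2 discusses earlier work. Sections 3 and 4 define the setting and the losses. Section 5 states the main results, Section 6 treats the remaining losses, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

**Consistency.** Gao and Zhou [3] proved that the usual convex pairwise losses are inconsistent, and [2] gave a regret bound for $L_{u_2}$. The closest work is [1], which introduced the general reweighted family and a necessary condition for its consistency. That condition gives no estimate of the regret when it fails. The label-independent consistency bounds of Mao et al. [4] concern set-valued predictions and exclude the ranking loss.

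**Quantifying inconsistency.** Our bias is a version of the level of consistency of Osokin et al. [5], which Struminsky et al. [6] bounded for quadratic surrogates. Waegeman et al. [7] computed the worst-case F-measure regret of Bayes predictors for other measures. Zhang [8] obtains the same number $3-2\sqrt2$ in a different problem, the transfer of regret from $F_1$ to the Jaccard measure. We know of no earlier estimate of the bias of $L_{u_3}$, or of the best bias in the reweighted family.

**Balanced losses.** Kotłowski et al. [9] and Agarwal [10] bounded the bipartite ranking regret by the regret of univariate losses, and we use their argument in one step of Theorem 4. In their setting the class weights are constants. Here the weights depend on the random label vector, which is what creates the bias. The resulting gap resembles that between pooled and within-cluster AUC [11]. Fixed per-label weights distort rankings by a different mechanism, a shift of each label's log-odds [12].

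## 3 Preliminaries

**Notations.** We write $[c]=\{1,\dots,c\}$ and $t_+=\max\{t,0\}$, and $[\![\cdot]\!]$ is the indicator function. For $t\ge1$, let
$$\Psi(t)=\frac{\sqrt t-1}{\sqrt t+1},\qquad\text{so that }\ \Psi(2)=3-2\sqrt2 .$$

### 3.1 Problem Setting

Let $c\ge3$. We identify a label vector $\mathbf y\in\{-1,+1\}^c$ with its set $S$ of relevant labels. The ranking loss is defined when $k=|S|$ satisfies $1\le k\le c-1$, which we assume throughout. Put $\theta=k/c$ and $\alpha_S=1/(k(c-k))$. A predictor maps an instance $\mathbf x$ to scores $f(\mathbf x)\in\mathbb R^c$.

### 3.2 Evaluation Measure

The partial ranking loss is
$$L^{0/1}_{pr}(f,S)=\alpha_S\sum_{p\in S,\,q\notin S}\Big([\![f_p<f_q]\!]+\tfrac12[\![f_p=f_q]\!]\Big).$$

### 3.3 Regret and Bias

The regret of a predictor is its risk minus the infimum of the risk over all measurable predictors. Fix $\mathbf x$ and let $\Delta_j=\mathbb E[\alpha_S[\![j\in S]\!]\mid\mathbf x]$. By [2, Lemma 3.1], the conditional ranking regret is
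$$\sum_{(p,q):\,\Delta_p>\Delta_q}(\Delta_p-\Delta_q)\Big([\![f_p<f_q]\!]+\tfrac12[\![f_p=f_q]\!]\Big).\tag{1}$$
Its expectation over $\mathbf x$ is $\mathrm{Reg}^{pr}(f)$.

For a surrogate $L$, let $\mathrm{Bias}_K(L)$ be the supremum of $\mathrm{Reg}^{pr}(f)$ over all distributions with $k\le K$ and all Bayes predictors $f$ of $L$. As in [1], Bayes predictors may take infinite values. Write $\mathrm{Bias}=\mathrm{Bias}_{c-1}$. Fisher consistency means $\mathrm{Bias}(L)=0$.

## 4 Methods

### 4.1 Reweighted Univariate Losses

The base loss $\ell(z)$ is $e^{-z}$, $\ln(1+e^{-z})$ or $(1-z)_+^2$. Given arbitrary positive penalties $\beta^\pm_S$, define
$$L_\beta(f,S)=\beta_S^+\sum_{p\in S}\ell(f_p)+\beta_S^-\sum_{q\notin S}\ell(-f_q).$$
The balanced loss $L_{u_3}$ has $\beta^+_S=1/k$ and $\beta^-_S=1/(c-k)$. The losses $L_{u_1},L_{u_2},L_{u_4}$ have $\beta^+_S=\beta^-_S$, equal to $1/c$, $\alpha_S$ and $1/\min\{k,c-k\}$ respectively.

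Let $\phi_j^+=\mathbb E[\beta_S^+[\![j\in S]\!]\mid\mathbf x]$ and $\phi_j^-=\mathbb E[\beta_S^-[\![j\notin S]\!]\mid\mathbf x]$. A Bayes predictor minimizes $\phi_j^+\ell(f_j)+\phi_j^-\ell(-f_j)$ for each $j$. Hence [1, Lemmas B.2 and B.3], with ratios taken in $[0,\infty]$,
$$\phi_p^+/\phi_p^->\phi_q^+/\phi_q^-\ \Longrightarrow\ f_p>f_q.\tag{2}$$

The *skew* of the penalties is
$$\Gamma(\beta)=\max_S\ \max\left\{\frac{k\beta_S^+}{(c-k)\beta_S^-},\ \frac{(c-k)\beta_S^-}{k\beta_S^+}\right\}.$$

Skew enters the generalization analysis of [1] directly. There, a loss is made to dominate the ranking loss by scaling it until both totals $k\beta_S^+$ and $(c-k)\beta_S^-$ are at least $1$. The resulting bound [1, Theorem A.1] contains a term proportional to
$$\frac{\max_S\,\big(k\beta_S^++(c-k)\beta_S^-\big)}{\sqrt n}\ \ge\ \frac{\Gamma(\beta)}{\sqrt n},$$
where $n$ is the sample size. A bound of this form that is sublinear in $c$ therefore requires $\Gamma(\beta)=o(c)$.

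### 4.2 A Reweighting with Prescribed Skew

For $0<\kappa\le1$, put $\tau=\sqrt{(1+\kappa)/2}$. Define $L_\kappa$ as follows. For $k\le c/2$,
$$\beta_S^+=c\,\alpha_S\,s_k\,\big(1+\kappa(k-1)\big),\qquad \beta_S^-=c\,\alpha_S\,s_k\,\kappa k,\qquad s_k=\frac{\tau}{\tau+\kappa(k-1)}.\tag{3}$$
For $k>c/2$, replace $k$ by $c-k$ and exchange $\beta^+$ and $\beta^-$. At $\kappa=1$ this is $cL_{u_2}$.

## 5 Theoretical Analyses

### 5.1 Bias Analyses

**Theorem 1** (Bias of $L_{u_3}$; proof in Appendix B). *For $1\le K\le c-1$,*
$$\mathrm{Bias}_K(L_{u_3})\le\Psi(1+K/c).$$
*If $c\to\infty$ and $K/c\to\delta\in(0,1]$, then $\mathrm{Bias}_K(L_{u_3})\to\Psi(1+\delta)$. In particular, $\sup_c\mathrm{Bias}(L_{u_3})=3-2\sqrt2$.*

Since $\Psi(1+\delta)\le\delta/4$, the bias vanishes as the label density tends to zero, whatever the dependence between labels.

### 5.2 Optimality Analyses

The next bound covers the whole family, including penalties that depend on which labels are relevant and not only on their number.

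**Theorem 2** (Lower bound for every reweighting; proof in Appendix C.1). *If $\Gamma(\beta)\le\kappa(c-1)$ with $\kappa\le1$, then*
$$\mathrm{Bias}(L_\beta)\ge\frac{c-2}{c-1}\,\Psi\Big(\frac2{1+\kappa}\Big).$$

**Theorem 3** (Guarantee of $L_\kappa$; proof in Appendix C.2). *If $2/(c-1)\le\kappa\le1$, then $L_\kappa$ has skew $\kappa(c-1)$ and*
$$\mathrm{Bias}(L_\kappa)\le\Psi\Big(\frac2{1+\kappa}\Big)+\frac4{\kappa c}.$$

Together, the three theorems determine the trade-off uniformly in the skew.

**Corollary 1** (Trade-off between skew and bias; proof in Appendix C.3). *For $1/(c-1)\le\kappa\le1$,*
$$\left|\ \inf_{\Gamma(\beta)\le\kappa(c-1)}\mathrm{Bias}(L_\beta)-\frac{\sqrt2-\sqrt{1+\kappa}}{\sqrt2+\sqrt{1+\kappa}}\ \right|\le\frac1{\sqrt{c-1}}.$$

Thus every reweighting with skew $o(c)$ has bias at least $3-2\sqrt2-o(1)$, and $L_{u_3}$ is asymptotically minimax optimal among them. This class contains every reweighting for which the analysis of [1] gives a sublinear bound.

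We can also identify all the losses with zero bias.

**Proposition 1** (Characterization of consistency; proof in Appendix C.4). *$L_\beta$ is consistent if and only if neither $\beta_S^+/\alpha_S$ nor $\beta_S^-/\alpha_S$ depends on $S$.*

The necessary condition of [1, Theorem 4] is that the product of these two ratios is constant. It is therefore not sufficient. For example, $L_{u_3}$ satisfies it when $c=3$ and is still inconsistent.

### 5.3 Regret Analyses

A learned predictor does not minimize the surrogate risk exactly, so we also want a bound for arbitrary predictors.

**Theorem 4** (Regret bound for $L_{u_3}$; proof in Appendix D.1). *Let $k,k'$ be the sizes of two label sets drawn independently given the same $\mathbf x$. For every distribution and every predictor $f$, with $L_{u_3}$-regret $\mathrm{Reg}_{u_3}(f)$,*
$$\mathrm{Reg}^{pr}(f)\le\frac{\mathbb E|k-k'|}{2c}+\sqrt{2\,\mathrm{Reg}_{u_3}(f)}.$$
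*The first term is at most $\min\{\mathbb Ek-1,\sqrt{\mathrm{Var}(k)/2}\}/c$. Its coefficient $1/2$ cannot be replaced by a smaller absolute constant.*

The bias therefore comes entirely from uncertainty about the *number* of relevant labels, and simple statistics of the data bound it. With three relevant labels on average among $1000$, the first term is at most $0.002$.

The second term has no factor depending on $c$. For comparison, the bound of [2, Theorem 3.2], written for the dominating loss $cL_{u_2}$, is of order $\sqrt{c\,\mathrm{Reg}_{cL_{u_2}}(f)}$.

## 6 Examples

The other inconsistent losses of [1] have a larger bias than $L_{u_3}$, despite their larger skew. So does a mixture of $L_{u_3}$ with a small amount of the consistent loss.

**Proposition 2** (proof in Appendix D.2). *As $c\to\infty$, $\mathrm{Bias}(L_{u_1})\to1$ and $\liminf\mathrm{Bias}(L_{u_4})\ge1/4$. For fixed $\varepsilon\in(0,1)$,*
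$$\liminf_{c\to\infty}\ \mathrm{Bias}\big((1-\varepsilon)L_{u_3}+\varepsilon cL_{u_2}\big)\ge\frac{1-\varepsilon}{1+\varepsilon}.$$

For $\varepsilon=0.1$, the mixture has limiting bias above $0.81$. The loss $L_{0.1}$ has asymptotically the same skew and limiting bias below $0.15$.

## 7 Conclusion and Discussion

We determined the limiting bias of the balanced univariate loss at every maximal label density, and the best bias of any reweighting at every skew. The balanced loss is nearly consistent when labels are sparse, and improving its worst case requires a skew linear in $c$.

The lower bounds concern the reweighted family with the three base losses of Section 4. They do not apply to general convex surrogates. We have not tested $L_\kappa$ experimentally. We also leave open the exact biases of $L_{u_4}$ and of the pairwise losses.

## References

[1] G. Wu, C. Li, K. Xu, J. Zhu. Rethinking and reweighting the univariate losses for multi-label ranking: consistency and generalization. NeurIPS 2021. Numbering follows arXiv:2105.05026.

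[2] K. Dembczyński, W. Kotłowski, E. Hüllermeier. Consistent multilabel ranking through univariate losses. ICML 2012.

[3] W. Gao, Z.-H. Zhou. On the consistency of multi-label learning. Artificial Intelligence, 2013.

[4] A. Mao, M. Mohri, Y. Zhong. Multi-label learning with stronger consistency guarantees. NeurIPS 2024.

[5] A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NeurIPS 2017.

[6] K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS 2018.

[7] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. JMLR, 2014.

[8] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

[9] W. Kotłowski, K. Dembczyński, E. Hüllermeier. Bipartite ranking through minimization of univariate loss. ICML 2011.

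[10] S. Agarwal. Surrogate regret bounds for the area under the ROC curve via strongly proper losses. COLT 2013.

[11] H. Michael, L. Tian. The population and personalized areas under the receiving operating characteristic curve. Statistica Sinica, doi:10.5705/ss.202024.0100.

[12] A. Goto. Odds-shift slippage in one-vs-rest rankers: diagnosing and repairing reweighting-induced top-K errors. arXiv:2609.13810, 2026.

[13] H. Busemann. The isoperimetric problem in the Minkowski plane. American Journal of Mathematics, 1947.

## Appendix A: Common Tools

We condition on $\mathbf x$ throughout. The partial ranking loss is the average loss over all ways of breaking ties. For upper bounds it therefore suffices to treat a strict order $\succ$ compatible with $f$. If $f$ is a Bayes predictor, then $\phi^+/\phi^-$ is nonincreasing along this order, by (2).

Define
$$v_j(S)=\frac{[\![j\in S]\!]}{\theta}-\frac{[\![j\notin S]\!]}{1-\theta},\qquad d_j=\mathbb E\,v_j .$$
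Then $c^{-2}(v_p-v_q)=\alpha_S([\![p\in S]\!]-[\![q\in S]\!])$, so $\Delta_p-\Delta_q=c^{-2}(d_p-d_q)$.

Let $\succ^*$ sort the labels by decreasing $d$, with ties broken as in $\succ$. Let $I=\{(p,q):p\succ^*q,\ q\succ p\}$ be the set of inverted pairs, and put
$$D(S)=c^{-2}\sum_{(p,q)\in I}(v_p-v_q).$$
This is the loss of $\succ$ minus the loss of $\succ^*$, so $|D|\le1$. By (1), the regret of $\succ$ is $R=\mathbb ED$.

The first lemma is an inequality of isoperimetric type (compare [13]). We prove it directly.

**Lemma A.1.** *Let $v=v(S)$, $v'=v(S')$ and $\Omega(S,S')=c^{-2}\sum_{(p,q)\in I}(v_pv'_q-v_qv'_p)$. Then $|\Omega(S,S')|\le1$.*

*Proof.* Put $\Omega_\succ=c^{-2}\sum_{p\succ q}(v_pv'_q-v_qv'_p)$. Since $\Omega=\frac12(\Omega_{\succ^*}-\Omega_\succ)$, it suffices to prove $|\Omega_\succ|\le1$ for every order. Reversing an order changes the sign, so an upper bound is enough.

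List the labels in the given order and view $v,v'$ as step functions on $[0,1]$. Both have integral zero. With $V(t)=\int_0^tv$, expanding the integral gives $\Omega_\succ=2\int_0^1Vv'$.

The function $V$ has slopes $1/\theta$ and $-1/(1-\theta)$, and $V(0)=V(1)=0$. Almost every level in its range is crossed both upward and downward. So for uniform $t$, the law of $V(t)$ has density at least $\theta+(1-\theta)=1$ on this range. Its quantile function $Q$ is therefore $1$-Lipschitz.

The integral $\int Vv'$ is the mean of $V$ on a set of measure $\theta'=|S'|/c$ minus its mean on the complement. Hence
$$\int_0^1 Vv'\le\int_0^1\big[Q(1-\theta'+\theta's)-Q((1-\theta')s)\big]ds\le\int_0^1\big[(1-\theta')(1-s)+\theta's\big]ds=\tfrac12.\qquad\blacksquare$$

For any penalties, define
$$\omega_S^\pm=\frac{\beta_S^\pm}{c\,\alpha_S},\qquad A=\mathbb E\frac{\omega^+}{1-\theta},\qquad B=\mathbb E\frac{\omega^-}{\theta},\qquad X=\sum_{(p,q)\in I}(\phi_p^+\phi_q^--\phi_q^+\phi_p^-).$$
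For a Bayes predictor, $X\le0$.

**Lemma A.2.** *With $S'$ an independent copy of $S$,*
$$\mathbb E\big[(B\omega^++A\omega^-)D\big]\le X+\tfrac12\,\mathbb E\,|\omega_S^+\omega_{S'}^--\omega_S^-\omega_{S'}^+|.$$

*Proof.* The definitions give $c\phi_j^+=A+\mathbb E[\omega^+v_j]$ and $c\phi_j^-=B-\mathbb E[\omega^-v_j]$. Substituting these into $X$ yields
$$X=\mathbb E[(B\omega^++A\omega^-)D]-\mathbb E[\omega_S^+\omega_{S'}^-\Omega(S,S')].$$
Since $\Omega$ is antisymmetric, the last expectation equals $\frac12\mathbb E[(\omega_S^+\omega_{S'}^--\omega_S^-\omega_{S'}^+)\Omega(S,S')]$. Now apply Lemma A.1. $\blacksquare$

## Appendix B: Proof of Theorem 1

In B.1 and B.2, let $\delta=K/c<1$ and $\gamma=\delta/(1-\delta)$, so that $\theta\le\delta$. For $L_{u_3}$, put
$$a_j=c\phi_j^+=\mathbb E\frac{[\![j\in S]\!]}\theta,\qquad b_j=c\phi_j^-=\mathbb E\frac{[\![j\notin S]\!]}{1-\theta}.$$
Both have average $1$ over the labels, and $d=a-b$. For a measure $\pi$ on $[c]$, write $\pi(g)=\sum_j\pi_jg_j$.

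### B.1 An Overlap Inequality

**Lemma B.1.** *Let $\pi$ be a nonnegative measure of total mass $N>0$ with $\pi(a)=\pi(b)=\nu$. For every $t\ge1$,*
$$\pi(\min\{a,b\})\ge t^2(N-\nu)-(t-1)^2\gamma\nu.$$

*Proof.* By homogeneity, assume $N=1$. Let $T=\{j:d_j>0\}$, $p=\pi(T)$ and $\eta=(t-1)^2\gamma$. We claim that for $0<\theta\le\delta$ and $s\in[0,1]$,
$$F(s):=\frac{(s-p)_++(\eta+p)s}{\theta}+\frac{(p-s)_++(t^2-p)(1-s)}{1-\theta}\ \ge\ t^2.$$
Since $F$ is piecewise linear, it suffices to check $s=0,1,p$.

- We have $F(0)=t^2/(1-\theta)\ge t^2$.
- By Cauchy–Schwarz, $F(1)=(1+\eta)/\theta\ge1/\delta+(t-1)^2/(1-\delta)\ge t^2$.
- We have $\theta(1-\theta)(F(p)-t^2)=(p-t\theta)^2+p\big[(1-\theta)\eta-\theta(t-1)^2\big]$. The bracket is nonnegative because $\theta\le\delta$.

Take $s=\pi(S)$, and note that $\pi(S\setminus T)\ge(s-p)_+$ and $\pi(T\setminus S)\ge(p-s)_+$. Taking expectations gives
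$$\sum_{j\notin T}\pi_ja_j+\sum_{j\in T}\pi_jb_j+(\eta+p)\nu+(t^2-p)\nu\ge t^2.$$
The two sums add up to $\pi(\min\{a,b\})$. $\blacksquare$

### B.2 The Upper Bound

Let $J=c^{-1}\sum_j(d_j)_+=c^{-1}\sum_j(-d_j)_+$. The average of $\min\{a,b\}$ is $1-J$. Put
$$H=\mathbb E\frac1{1-\theta},\qquad m_j=1-\frac{b_j}H\ge0,\qquad M=\frac1c\sum_jm_j=1-\frac1H\in(0,\delta].$$
Write $x\parallel y=xy/(x+y)$ for $x,y\ge0$, with $0\parallel0=0$. This operation is monotone. It is also concave and homogeneous, hence superadditive.

**Step 1: bounding the inversions.** The labels are sorted by $a/b$. Those with $d>0$ come first, then those with $d=0$, then those with $d<0$. So each inverted pair lies within the first group or within the last.

List the first group from the top down and the last group from the bottom up. Along either list, $\min\{a,b\}/|d|$ and $b/|d|$ are nondecreasing. Let $u_j=m_j/|d_j|$. If $i$ precedes $j$ in a list, the pair contributes $c^{-2}(|d_j|-|d_i|)_+$ to $R$. Since $|d_j|b_i\le|d_i|b_j$,
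$$|d_j|-|d_i|\le|d_j|m_i-|d_i|m_j=|d_i||d_j|(u_i-u_j).$$

Let $t(j)$ maximize $u$ among $j$ and its predecessors in its list, and let $\bar u_j=u_{t(j)}$. Give label $j$ the weight $w_j=|d_j|/c$. Each list has total weight $J$.

Within one list, let $x(s)$ be the weight of $\{u>s\}$, and let $y(s)$ be the weight of $\{\bar u>s\ge u\}$. These sets are disjoint, so $x+y\le J$. If $i$ precedes $j$ and $u_i>s\ge u_j$, then $i$ is in the first set and $j$ is in the second. The list therefore contributes at most
$$\int_0^\infty xy\,ds\le J\int_0^\infty(x\parallel y)\,ds\le J\Big[\Big(\sum_j w_ju_j\Big)\parallel\Big(\sum_j w_j(\bar u_j-u_j)\Big)\Big].$$
Adding the two lists gives
$$R\le J\,(M\parallel e),\qquad\text{where }e=\sum_{j:\,d_j\ne0}w_j(\bar u_j-u_j).\tag{4}$$

**Step 2: replacing labels by copies.** Define a measure $\pi$ as follows. Each $j$ with $d_j\neq0$ adds mass $d_j/(c\,d_{t(j)})$ at $t(j)$. Each $j$ with $d_j=0$ adds mass $1/c$ at $j$. Then
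$$\pi(d_+)=\pi((-d)_+)=J,\qquad \pi(m)=M+e,\qquad \pi(\min\{a,b\})\le1-J.$$
The last inequality uses the monotonicity of $\min\{a,b\}/|d|$ along the lists. Consequently $\pi(a)=\pi(b)=:\nu\le1$.

Let $N$ be the total mass of $\pi$. We have $M+e=N-\nu/H=N-\nu+\nu M$, so
$$e\le N-\nu.\tag{5}$$

**Step 3: two constraints.** Since $\delta/\theta\ge(1-\delta)/(1-\theta)$, every label satisfies $\delta a_j+(1-\delta)b_j\ge(1-\delta)H$. Integrating against $\pi$ gives $N\le\nu(1-M)/(1-\delta)$. By (5) and $\nu\le1$, we get $e\le(\delta-M)/(1-\delta)$, that is,
$$M\le M':=\delta-(1-\delta)e.\tag{6}$$
In particular $M'>0$, so $e<\gamma$.

Apply Lemma B.1 with $t=\gamma/(\gamma-e)$. Using (5) and $\nu\le1$ again,
$$1-J\ge t^2e-(t-1)^2\gamma=\frac{\gamma e}{\gamma-e}=\frac{\delta e}{M'}.\tag{7}$$

Combining (4), (6) and (7),
$$R\le\Big(1-\frac{\delta e}{M'}\Big)\frac{M'e}{M'+e}=\frac{e(\delta-e)}{\delta(1+e)}=\frac1\delta\Big(2+\delta-(1+e)-\frac{1+\delta}{1+e}\Big).$$
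The right side is largest at $1+e=\sqrt{1+\delta}$, where it equals $\Psi(1+\delta)$. $\blacksquare$

### B.3 Sharpness

Let $K/c\to\delta\in(0,1)$. Put $e=\sqrt{1+\delta}-1$ and $w=e/(\delta(1+e))$. Then $1-w-w\delta>0$, which is equivalent to
$$\mu_0:=\frac{w^2\delta(1-\delta)}{(1-w)(1-w\delta)}<1-\delta.$$

Fix $\mu\in(\mu_0,1-\delta)$, and take disjoint sets $T$ and $U$ of sizes $K$ and $\lfloor\mu c\rfloor$. With probability $1-w$ let $S=T$. Otherwise let $S$ be a uniformly random singleton in $U$. As $c\to\infty$,
$$(a,b)\to\Big(\frac{1-w}\delta,\ w\Big)\text{ on }T,\qquad (a,b)\to\Big(\frac w\mu,\ \frac{1-w\delta}{1-\delta}\Big)\text{ on }U.$$

Since $\mu>\mu_0$, every Bayes predictor ranks $T$ above $U$ for large $c$. By (1), its regret is at least $c^{-2}|T||U|(d_U-d_T)$, where $d_U,d_T$ are the common values of $d$ on the two sets. Letting $c\to\infty$ and then $\mu\downarrow\mu_0$, this tends to
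$$\Big(1-\frac{w\delta}{1-w}\Big)\big(\delta w-\mu_0(1-w)\big)=\frac{\delta w(1-w-w\delta)}{1-w\delta}=\frac{e(\delta-e)}{\delta(1+e)}=\Psi(1+\delta).$$
The case $\delta=1$ follows because $\mathrm{Bias}_K$ is nondecreasing in $K$ and $\Psi$ is continuous. $\blacksquare$

## Appendix C: Optimality Analyses

For $\kappa=1$, Theorem 2 is trivial and Theorem 3 follows from the consistency of $L_{u_2}$. So assume $\kappa<1$ in C.1 and C.2. Put
$$g=\Psi\Big(\frac2{1+\kappa}\Big)=\frac{1-\tau}{1+\tau},\qquad h(w)=\frac{(1-\kappa)w(1-2w)}{1-(1-\kappa)w}.$$
With $x=1-(1-\kappa)w$, we have $h=(1-x)(x-\tau^2)/((1-\tau^2)x)$. This is largest at $x=\tau$. Hence
$$\max_{0\le w\le1/2}h(w)=g,\tag{8}$$
and the maximum is attained in $(0,1/2)$.

### C.1 Proof of Theorem 2

Let $j_0$ maximize $\beta^-_{\{j\}}$ and let $j_1$ maximize $\beta^+_{[c]\setminus\{j\}}$. Choose $i\notin\{j_0,j_1\}$. Denote the penalties $(\beta^+,\beta^-)$ of $\{i\}$ by $(A_0,B_0)$, and those of $[c]\setminus\{i\}$ by $(A_1,B_1)$. The skew assumption gives $B_0\le\kappa A_0$ and $A_1\le\kappa B_1$.

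Complementing all label sets, exchanging the two penalties and negating the scores preserves both skew and bias. We may therefore assume $A_0B_0\le A_1B_1$. Then
$$B_0^2\le\kappa A_0B_0\le\kappa A_1B_1\le\kappa^2B_1^2,$$
so $B_0\le\kappa B_1$. Also $A_2:=\beta^+_{[c]\setminus\{j_1\}}\ge A_1$.

Let $w$ attain (8), and put
$$z_0=w-h(w)=w\,\frac{w+\kappa(1-w)}{1-w+\kappa w}\ge\kappa w .$$
Choose $z\in(z_0,w)$. Give the sets $\{i\}$, $[c]\setminus\{i\}$ and $[c]\setminus\{j_1\}$ the probabilities $w$, $z$ and $r=1-w-z$. For each $j\notin\{i,j_1\}$,
$$\begin{aligned}\phi_j^+\phi_i^--\phi_i^+\phi_j^-&=(zA_1+rA_2)\,zB_1-(wA_0+rA_2)\,wB_0\\&\ge A_1B_1\big[z^2-w^2+r(z-\kappa w)\big]\\&=A_1B_1(1-w+\kappa w)(z-z_0)>0.\end{aligned}$$

By (2), all $c-2$ such labels are ranked above $i$. However, $\Delta_i-\Delta_j=(w-z)/(c-1)>0$. By (1), the regret is at least $\frac{c-2}{c-1}(w-z)$. Let $z\downarrow z_0$. $\blacksquare$

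### C.2 Proof of Theorem 3

**Skew.** For $k\le c/2$, the negative total divided by the positive total is $\kappa(c-k)/(1+\kappa(k-1))$. This decreases in $k$ from the value $\kappa(c-1)\ge2$. It stays above $\frac{\kappa c/2}{1+\kappa c/2}\ge\frac12$. The case $k>c/2$ is symmetric, so the skew is $\kappa(c-1)$.

**Step 1: a linear constraint on $D$.** Write $s=s_{\min\{k,c-k\}}\in(0,1]$. By (3),
$$(\omega^+,\omega^-)=\begin{cases}s\,(1,\kappa)+(1-s)(\tau,\tau),&k\le c/2,\\ s\,(\kappa,1)+(1-s)(\tau,\tau),&k>c/2.\end{cases}$$
Let $\sigma_0=\mathbb E\big[s[\![k\le c/2]\!]\big]$, $\sigma_1=\mathbb E\big[s[\![k>c/2]\!]\big]$ and $\sigma=\sigma_0+\sigma_1$.

For $k\le c/2$ we have $\omega^-/\theta=\kappa cs$ and $\omega^+/(1-\theta)\le2$. The symmetric statements hold for $k>c/2$. Thus $A-\kappa c\sigma_1$ and $B-\kappa c\sigma_0$ lie in $[0,2]$. With $\rho=A/(A+B)$, the identity $(1-\rho)A=\rho B$ gives
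$$|\sigma_1-\rho\sigma|\le\frac2{\kappa c}.\tag{9}$$

Since $\omega^\pm\le1$ and $|\omega^+-\omega^-|\le s$, we have $|\omega_S^+\omega_{S'}^--\omega_S^-\omega_{S'}^+|\le s+s'$. Put $\omega=(1-\rho)\omega^++\rho\,\omega^-$. Lemma A.2 and $X\le0$ give
$$\mathbb E[\omega D]\le\frac\sigma{A+B}\le\frac1{\kappa c}.\tag{10}$$

**Step 2: a multiplier.** Let $u_0=1-\rho+\rho\kappa$ and $u_1=\rho+(1-\rho)\kappa$. Then $\omega=su_0+(1-s)\tau$ if $k\le c/2$, and $\omega=su_1+(1-s)\tau$ otherwise. For $\lambda\in[0,2]$, use $|D|\le1$, (10) and convexity to get
$$R=\lambda\mathbb E[\omega D]+\mathbb E[(1-\lambda\omega)D]\le\frac2{\kappa c}+\sigma_0|1-\lambda u_0|+\sigma_1|1-\lambda u_1|+(1-\sigma)|1-\lambda\tau|.$$
Each absolute value lies in $[0,1]$. So by (9),
$$R\le\frac4{\kappa c}+\sigma G(\lambda)+(1-\sigma)|1-\lambda\tau|,\qquad G(\lambda)=(1-\rho)|1-\lambda u_0|+\rho|1-\lambda u_1|.$$

**Step 3: choosing $\lambda$.** The inequality $|1-\lambda\tau|\le g$ holds on the interval $[1+g,(1-g)/\tau^2]\subset[0,2]$. It remains to find a point of this interval with $G\le g$.

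By symmetry assume $\rho\ge1/2$, so that $u_1\ge u_0$. Note that
$$\bar u:=(1-\rho)u_0+\rho u_1=1-2\rho(1-\rho)(1-\kappa)\in[\tau^2,1],\qquad \rho u_1-(1-\rho)u_0=2\rho-1.$$
Let $\lambda$ be the point of the interval nearest to $1/u_1$.

- If $\lambda=1/u_1$, then $G=h(1-\rho)\le g$ by (8).
- If $\lambda=(1-g)/\tau^2<1/u_1$, then $G=1-\lambda\bar u\le g$.
- If $\lambda=1+g>1/u_1$, then $G$ equals $\lambda\bar u-1$ or $(2\rho-1)(\lambda-1)$, according to the sign of $\lambda u_0-1$. Both are at most $g$. $\blacksquare$

### C.3 Proof of Corollary 1

Write $g(\kappa)=\Psi(2/(1+\kappa))$. Theorem 2 gives the lower bound $g(\kappa)-1/(c-1)$.

If $\kappa\ge4/\sqrt{c-1}$, Theorem 3 gives the upper bound. Otherwise use $L_{u_3}$, which has skew $1$. Since $|g'(\kappa)|=1/(2\tau(1+\tau)^2)\le1/4$, Theorem 1 gives
$$\mathrm{Bias}(L_{u_3})\le g(0)\le g(\kappa)+\kappa/4\le g(\kappa)+1/\sqrt{c-1}.\qquad\blacksquare$$

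### C.4 Proof of Proposition 1

If $\omega^+$ and $\omega^-$ are constant, then $\phi_j^+/\phi_j^-$ is proportional to $\Delta_j/(\mathbb E\alpha_S-\Delta_j)$. Consistency follows from (1) and (2).

Conversely, assume consistency. Let $S$ and $S'$ be incomparable under inclusion. Pick $p\in S\setminus S'$ and $q\in S'\setminus S$, and let $T=\{p,q\}$, which is admissible since $c\ge3$. Give $S,S',T$ probabilities proportional to $x/\alpha_S$, $1/\alpha_{S'}$ and $t/\alpha_T$, where $x,t>0$.

Then $\Delta_p-\Delta_q$ has the sign of $x-1$, while $\phi_p^+\phi_q^--\phi_q^+\phi_p^-$ has the sign of
$$(x\omega_S^++t\omega_T^+)\,x\omega_S^--(\omega_{S'}^++t\omega_T^+)\,\omega_{S'}^-.$$
This expression must vanish at $x=1$, since otherwise a small change in $x$ produces a strictly misordered pair. As $t$ is arbitrary, $\omega_S^\pm=\omega_{S'}^\pm$.

Distinct singletons are incomparable, and every admissible set is incomparable with some singleton. So both $\omega^+$ and $\omega^-$ are constant. $\blacksquare$

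## Appendix D: Regret Analyses and Examples

### D.1 Proof of Theorem 4

For $L_{u_3}$ we have $(\omega^+,\omega^-)=(1-\theta,\theta)$ and $A=B=1$. Lemma A.2 becomes
$$R\le X+\tfrac12\mathbb E|\theta-\theta'|.\tag{11}$$

We bound $X$ as in [9, 10]. Let $n_j=\phi_j^++\phi_j^-$ and $\eta_j=\phi_j^+/n_j$, so that $\sum_jn_j=2$. For each base loss there is a nondecreasing map $z\mapsto\hat\eta(z)$ such that $\eta\ell(z)+(1-\eta)\ell(-z)$ exceeds its infimum by at least $2(\eta-\hat\eta)^2$.

- For the logistic loss, take $\hat\eta=1/(1+e^{-z})$ and use Pinsker's inequality.
- For the exponential loss, take $\hat\eta=1/(1+e^{-2z})$. The excess is $\big(\sqrt{\eta(1-\hat\eta)}-\sqrt{\hat\eta(1-\eta)}\big)^2/\sqrt{\hat\eta(1-\hat\eta)}$. The two roots in the numerator sum to at most $1$, and the denominator is at most $1/2$.
- For the squared hinge loss, clipping $z$ to $[-1,1]$ does not increase the risk. After clipping, the excess is $4(\eta-\hat\eta)^2$ with $\hat\eta=(1+z)/2$.

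Put $\epsilon_j=\eta_j-\hat\eta(f_j)$. The conditional surrogate regret $r$ satisfies $r\ge2\sum_jn_j\epsilon_j^2$. For $(p,q)\in I$ we have $f_p\le f_q$, so $\eta_p-\eta_q\le\epsilon_p-\epsilon_q$. By Cauchy–Schwarz,
$$X=\sum_{(p,q)\in I}n_pn_q(\eta_p-\eta_q)\le\frac12\sum_{p,q}n_pn_q|\epsilon_p-\epsilon_q|\le\Big(4\sum_jn_j\epsilon_j^2\Big)^{1/2}\le\sqrt{2r}.$$
Insert this in (11), average over $\mathbf x$, and apply Jensen's inequality.

The two estimates of the first term follow from $|k-k'|\le(k-1)+(k'-1)$ and $\mathbb E(k-k')^2\le2\,\mathrm{Var}(k)$.

For sharpness, use the distributions of Appendix B.3. They satisfy $\frac12\mathbb E|\theta-\theta'|\le K/(4c)\to\delta/4$. Predictors with arbitrarily small surrogate regret have ranking regret approaching $\Psi(1+\delta)$ there. Finally, $\Psi(1+\delta)/(\delta/4)\to1$ as $\delta\to0$. $\blacksquare$

### D.2 Proof of Proposition 2

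Fix a set $U$ of $m$ labels and $w\in(0,1)$. With probability $w$, let $S$ be a uniformly random singleton in $U$. Otherwise let $S=U^c$. Put
$$Z=w\,\frac{c-m}{c-1}-(1-w).$$
By (1), ranking $U$ last has regret $Z_+$, and ranking $U$ first has regret $(-Z)_+$. When $\beta^+=\beta^-$, the sum $\phi_j^++\phi_j^-$ does not depend on $j$, so the Bayes predictor sorts by $\phi^+$.

**The loss $L_{u_1}$.** Take $m=\lfloor\sqrt c\rfloor$. For large $c$ we have $w/m<1-w$, so $U$ is ranked last. The regret tends to $(2w-1)_+$. Let $w\uparrow1$, and note that the regret never exceeds $1$.

**The loss $L_{u_4}$.** Take $m=\lfloor c/2\rfloor$. Then $\phi^+=w/m$ on $U$ and $\phi^+=(1-w)/m$ on $U^c$. So $U$ is ranked first when $w>1/2$, and the regret tends to $(1-3w/2)_+$. Let $w\downarrow1/2$.

**The mixture.** Take $m=\lfloor\sqrt c\rfloor$. Then $\phi^-\to w\varepsilon$ for every label, while $m\phi^+\to w$ on $U$ and $m\phi^+\to(1-w)\varepsilon$ on $U^c$. So for $w>\varepsilon/(1+\varepsilon)$ and large $c$, the set $U$ is ranked first. The regret tends to $(1-2w)_+$. Let $w\downarrow\varepsilon/(1+\varepsilon)$. $\blacksquare$
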